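\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FZ}{\mathcal{F}_{\mathbb{Z}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dark}{Dark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Bounds on polarization problems with an optimal number\\ of integer variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rolfes, Sch\"uler and Zimmermann enclosed the maximal $N$-point polarization of a compact set in $\R^n$ between two convergent sequences of mixed-integer linear programs. For a gap $\delta$, their programs use a number of integer variables that grows like a power of $N/\delta$. We give a new hierarchy of lower and upper bounds which, for every analytic potential and in particular for Gaussians, needs only $O(\log^n(N/\delta))$ integer and $O(\log^{2n}(N/\delta))$ continuous variables. The lower bound is constructive. The hierarchy rests on a structural result: the potential of any locally optimal configuration is within $\delta$ of that of a configuration with $O(\log^{n-1}(N/\delta))$ distinct points. For $n\ge2$ we prove that this number of points is of optimal order, and so is the number of integer variables among mixed-integer convex models that serve all compact subsets of a cube.
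\end{abstract}

\noindent\textbf{Keywords:} maximal polarization, potentials, mixed integer programming, spherical designs

\noindent\textbf{MSC Classification:} 31C20, 90C11, 41A25

\section{Introduction}

Imagine that $N$ lamps have to light a room, and that an arrangement is judged by its darkest spot. How many discrete decisions does it take to find an arrangement that is provably almost the best? This is a question about the maximal polarization problem, and we begin by making it precise.

Let $A\subset\R^n$ be nonempty and compact, let $f:\R_+\to\R_+$ be continuous and strictly decreasing, and put $K(p,c)=f(\|p-c\|)$. A \emph{configuration} is a multiset $C$ of $N$ points of $\R^n$. Its \emph{potential} and its \emph{polarization} are
\[
U(p,C)=\sum_{c\in C}K(p,c),\qquad P_A(C)=\min_{p\in A}U(p,C),
\]
and the points where the minimum is attained form the set $\dark_A(C)$ of \emph{darkest points}. The unconstrained \emph{maximal polarization problem} asks for
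\begin{equation}\label{eq:pol}
\Pol_N(A)=\sup_{C}P_A(C).
\end{equation}

An account of polarization can be found in \cite[Ch.~14]{BHS}, and the unconstrained problem is studied in \cite{HPS}. Much of the literature concerns special sets, such as spheres, or the limit $N\to\infty$. Computable bounds for arbitrary $A$ and $N$ are due to Rolfes, Sch\"uler and Zimmermann \cite{RSZ}. Their main theorem \cite[Thm.~3.5]{RSZ} places $\Pol_N(A)$ between the values of two mixed-integer linear programs (MIPs), which have one integer variable for each point of a net $\Lambda$ of $\conv(A)$ and one constraint for each point of a net $\Gamma$ of $A$. Both values converge to $\Pol_N(A)$ as the nets are refined \cite[Thms.~3.8, 3.9]{RSZ}. No rate is given there, and we know of no later improvement. For the Gaussians $f(r)=e^{-ar^2}$ used in \cite{RSZ} and full-dimensional $A$, a gap of $N2^{-k}$ between these two programs requires $2^{\Omega(k)}$ integer variables (see Section~\ref{sec:rates}).

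\bigskip

In this paper we reduce this number to $O(k^n)$ and show that it cannot be reduced further. We call $f$ \emph{analytic} if $x\mapsto f(\|x\|)$ is real-analytic on $\R^n$. Gaussians and the functions $(1+ar^2)^{-b}$ with $a,b>0$ are examples. Our bounds are valid and convergent for all $f$ admitted in \cite{RSZ}; analyticity is needed for the rate.

Several of the tools have a history. Reducing the support of a measure by matching moments is standard for Gaussian mixtures (see e.g.\ \cite{MWY}). Here the weights have to stay integral, and we use the degree principle of Timofte \cite{Tim} in the multisymmetric form of G\"orlach, Riener and Wei\ss er \cite{GRW}. First-order conditions have been combined with complex analysis to count the atoms of maximum likelihood estimators \cite{PW,HSW}. Linearizing polynomials through binary expansions is a classical device \cite{Glo,BM}. Our lower bound on the number of integer variables starts from the midpoint lemma of Lubin, Vielma and Zadik \cite{LVZ} and uses the spherical designs of Bondarenko, Radchenko and Viazovska \cite{BRV}.

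\bigskip

Some conventions are needed. We fix a cube $Q$ containing $A$; rescaling $Q$ amounts to rescaling the argument of $f$. Projecting a point onto $Q$ does not increase its distance to any point of $A$, so the supremum in \eqref{eq:pol} is attained by a configuration in $Q$. For a finite signed measure $\mu$ we write $u_\mu(p)=\int K(p,c)\,d\mu(c)$, and $\|\cdot\|_X$ is the supremum norm on $X$. Unless stated otherwise, the constants hidden in $O$, $\Omega$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $f$, $n$ and $Q$. We use two classical facts on holomorphic functions $F$ with $|F|\le1$ on a domain $\mathcal{O}\subset\CC^m$ that contains a real cube $X\subset\R^m$.
\begin{itemize}
\item[(F1)] (Bernstein's theorem, cf.\ \cite{Tre}.) If $F$ is real on $X$, then it is approximated on $X$ by real polynomials of degree at most $d$ with error $O(e^{-\vartheta d})$. Here $\vartheta>0$ and the implied constant depend only on $\mathcal{O}$ and $X$.
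\item[(F2)] (Two-constants theorem, cf.\ \cite{Kli}.) For compact $Y\subset\mathcal{O}$ we have $\|F\|_Y\le\|F\|_X^{\vartheta}$, where $\vartheta\in(0,1]$ depends only on $\mathcal{O}$, $X$ and $Y$.
\end{itemize}

In Section~\ref{sec:sparse} we show that, for analytic $f$, the potential of a locally optimal configuration is reproduced up to $N2^{-k}$ by a configuration with $O(k^{n-1})$ distinct points (Theorem~\ref{thm:sparse}). Moment matching alone would give $O(k^n)$; optimality saves a dimension.

In Section~\ref{sec:mip} we turn this into MIPs. The bounds are stated in Theorem~\ref{thm:hierarchy}. By Theorem~\ref{thm:rate} they reach a gap of $N2^{-k}$ with $O(k^n)$ integer and $O(k^{2n})$ continuous variables, uniformly in $A$ and $N$. For semialgebraic $A$ even the total size can be made polynomial in $k+\log N$ (Proposition~\ref{prop:semialg}).

In Section~\ref{sec:lower} we prove, for every $n\ge2$, that $\Omega(k^n)$ integer variables are necessary for $f(r)=(1+2r^2)^{1-n}$, and that $\Omega(k^n/\log^{n-1}k)$ are necessary for Gaussians on a large enough cube (Theorem~\ref{thm:lower}). This holds for the class of models in Definition~\ref{def:model}, which covers both our programs and those of \cite{RSZ}.

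\section{Darkest points and sparse configurations}\label{sec:sparse}

In this section and the next, $Q=[0,1]^n$. By \cite[Thm.~2.1]{RSZ}, a locally optimal configuration lies in the convex hull of its darkest points. For smooth kernels, the usual first-order condition for max-min problems (cf.\ \cite{Dan}) ties all points of the configuration to a single measure on the darkest points.

\begin{lemma}\label{lem:kkt}
Let $f$ be analytic and let $C$ be locally optimal for \eqref{eq:pol}. Then there is a probability measure $\nu$ on $\dark_A(C)$ such that $\nabla u_\nu(c)=0$ for all $c\in C$.
\end{lemma}

\begin{proof}
Regard $C$ as a point of $\R^{nN}$. The gradients $\nabla_CU(p,C)$ with $p\in\dark_A(C)$ form a compact set. Suppose that its convex hull does not contain $0$. Then there is a vector $v$ with $\langle v,\nabla_CU(p,C)\rangle>1$ for all $p$ in a relatively open set $A'\subset A$ containing $\dark_A(C)$. For small $\tau>0$ we get $U(p,C+\tau v)\ge P_A(C)+\tau/2$ on $A'$. On the compact set $A\setminus A'$ we have $U(p,C)>P_A(C)$, and this persists for $C+\tau v$ if $\tau$ is small. Hence $P_A(C+\tau v)>P_A(C)$, a contradiction. So $0$ is a convex combination of the gradients, and its weights define $\nu$.
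\end{proof}

The next lemma is a version of the degree principle for boxes. Its proof follows that of \cite[Thm.~14]{GRW}.

\begin{lemma}\label{lem:degree}
Let $X=\prod_{i=1}^n[a_i,b_i]$, let $e_1,\dots,e_n$ be positive integers, and give the monomial $c^\alpha$ the weight $\sum_i\alpha_i/e_i$. For every finite multiset $C$ in $X$ there is a multiset $C'$ in $X$ of the same cardinality, with at most $\prod_i(e_i+1)$ distinct points, such that $\sum_{c\in C'}c^\alpha=\sum_{c\in C}c^\alpha$ for all monomials of weight less than $1$.
\end{lemma}

\begin{proof}
Put $g(c)=\sum_ic_i^{e_i}$. For $\lambda>0$ let $C_\lambda$ minimize
\[
\sum_{c\in Z}g(c)+\lambda\sum_{\alpha}\Big(\sum_{c\in Z}c^\alpha-\sum_{c\in C}c^\alpha\Big)^2
\]
over $Z\in X^{|C|}$, where $\alpha$ runs over the exponents of weight less than $1$. The gradient of this function with respect to a point $c$ of $C_\lambda$ is $\nabla(g+h)(c)$, where $h$ is a combination of monomials of weight less than $1$ which is the same for all points. By minimality, every $c\in C_\lambda$ satisfies
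\[
(c_i-a_i)(c_i-b_i)\,\partial_i(g+h)(c)=0\qquad(i=1,\dots,n).
\]
The left-hand side is $e_ic_i^{e_i+1}$ plus monomials of smaller weight. By induction on the weight, every polynomial agrees on $C_\lambda$ with a combination of the monomials $c^\alpha$ with $\alpha_i\le e_i$ for all $i$. Every function on a finite set is the restriction of a polynomial, so $C_\lambda$ has at most $\prod_i(e_i+1)$ distinct points.

Let $C'$ be an accumulation point of $C_\lambda$ as $\lambda\to\infty$. It obeys the same bound. Comparison with $Z=C$ shows that the sum of squares is $O(1/\lambda)$ at $C_\lambda$, so it vanishes at $C'$.
\end{proof}

By Lemma~\ref{lem:kkt}, a locally optimal configuration lies on the hypersurface $\partial_nu_\nu=0$. We show that on this hypersurface the kernel has bounded degree in the last coordinate. This is Weierstrass division, with constants that do not depend on $\nu$. We write $c=(\xi,\zeta)$, where $\zeta$ is the last coordinate.

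\begin{lemma}\label{lem:division}
Let $f$ be analytic. There are $r,M>0$ and an integer $m\ge1$, depending only on $f$ and $n$, with the following property. Let $\nu$ be a probability measure on $Q$, let $\xi_0\in[0,1]^{n-1}$, and let $\Delta=\{\xi\in\CC^{n-1}:\|\xi-\xi_0\|_\infty<r\}$. Then there are polynomials $W(\xi,\zeta)$ and $R_p(\xi,\zeta)$, $p\in Q$, of degree at most $m$ in $\zeta$, whose coefficients are holomorphic functions of $\xi\in\Delta$ bounded by $M$, such that for all $c=(\xi,\zeta)\in Q$ with $\xi\in\Delta$:
\begin{enumerate}
\item if $\nabla u_\nu(c)=0$, then $W(c)=0$;
\item $|K(p,c)-R_p(c)|\le M|W(c)|$ for all $p\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_t=\{\zeta\in\CC:\dist(\zeta,[0,2])<t\}$. Choose $\tau\in(0,1)$ such that $K(p,\cdot)$ extends holomorphically to $V_{4\tau}^n$ and is bounded there, together with its first and second derivatives, uniformly in $p\in Q$. Put $F=\partial u_\nu/\partial\zeta$. Since $f$ is strictly decreasing, compactness gives $\kappa>0$ with $K(p,(\xi_0,1))-K(p,(\xi_0,2))\ge\kappa$ for all $p\in Q$ and all $\xi_0$. Hence $F(\xi_0,\cdot)$ belongs to the family $\mathcal{G}$ of holomorphic functions $h$ on $V_{4\tau}$ that obey a fixed bound and satisfy $\operatorname{Re}\int_1^2h\le-\kappa$.

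By Montel's theorem $\mathcal{G}$ is compact under locally uniform convergence, and it does not contain $0$. For each $h\in\mathcal{G}$ there is $t\in(\tau,2\tau)$ such that $h$ has no zero on $\partial V_t$. All functions close to $h$ have modulus at least $\frac12\min_{\partial V_t}|h|$ on this curve and, by Rouch\'e's theorem, the same number of zeros inside. A finite subcover yields $m$ and $\kappa'>0$ such that every $h\in\mathcal{G}$ admits $t\in(\tau,2\tau)$ with $|h|\ge2\kappa'$ on $\partial V_t$ and at most $m$ zeros in $V_t$.

By the bound on the second derivatives, there is $r\in(0,\tau)$, independent of $\nu$ and $\xi_0$, with $|F(\xi,\zeta)-F(\xi_0,\zeta)|\le\kappa'$ on $\Delta\times V_{4\tau}$. Take the value $t$ belonging to $F(\xi_0,\cdot)$. For all $\xi\in\Delta$, the function $F(\xi,\cdot)$ has the same number $m'\le m$ of zeros $\zeta_1(\xi),\dots,\zeta_{m'}(\xi)$ in $V_t$, counted with multiplicity. Define
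\[
W(\xi,\zeta)=\prod_{j=1}^{m'}(\zeta-\zeta_j(\xi)).
\]
The power sums of the zeros equal $\frac1{2\pi i}\oint_{\partial V_t}\zeta^l\,(\partial_\zeta F/F)\,d\zeta$ and are therefore holomorphic in $\xi$. So are the coefficients of $W$, which are also bounded. The first claim is clear.

For the second claim, note that $|W(\xi,w)|\ge\tau^m$ for $w\in\partial V_{3\tau}$, and put
\[
R_p(\xi,\zeta)=\frac1{2\pi i}\oint_{\partial V_{3\tau}}\frac{K(p,(\xi,w))}{W(\xi,w)}\cdot\frac{W(\xi,w)-W(\xi,\zeta)}{w-\zeta}\,dw .
\]
This is a polynomial in $\zeta$ of the required kind. By Cauchy's formula,
\[
K(p,c)-R_p(c)=\frac{W(c)}{2\pi i}\oint_{\partial V_{3\tau}}\frac{K(p,(\xi,w))}{W(\xi,w)(w-\zeta)}\,dw,
\]
and the last integral is uniformly bounded.
\end{proof}

It is now natural to match the sums of the functions $R_p$. The new points need not lie on the hypersurface, but matching the sum of $|W|^2$ as well keeps them close to it on average.

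\begin{theorem}\label{thm:sparse}
Let $f$ be analytic. There is a constant $\gamma=\gamma(f,n)$ such that the following holds for all $A\subset Q$ and all integers $N,k\ge1$. For every locally optimal configuration $C$ in $Q$ there is an $N$-point configuration $C'$ in $Q$ with at most $\gamma k^{n-1}$ distinct points and
\[
|U(p,C)-U(p,C')|\le N2^{-k}\qquad\text{for all }p\in Q.
\]
\end{theorem}

\begin{proof}
Take $\nu$ from Lemma~\ref{lem:kkt} and $r,m$ from Lemma~\ref{lem:division}. Cut $Q$ into $O(1)$ boxes $X=X_0\times[0,1]$, where $X_0$ is a cube of side at most $r$, and split $C$ into multisets $C_X\subset X$. Fix $X$ and apply Lemma~\ref{lem:division} at the centre $\xi_0$ of $X_0$.

Let $\widetilde W$ and $\widetilde R_p$ arise from $W$ and $R_p$ by replacing each coefficient with its Taylor polynomial of total degree $l$ at $\xi_0$. Since $\|\xi-\xi_0\|_\infty\le r/2$ on $X_0$, the homogeneous part of degree $j$ of a coefficient is at most $M2^{-j}$ there. So the truncation changes $W$ and $R_p$ by $O(2^{-l})$ on $X$. Consequently,
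\begin{equation}\label{eq:trunc}
|\widetilde W|\lesssim2^{-l}\ \text{ on }C_X,\qquad |K(p,\cdot)-\widetilde R_p|\lesssim|\widetilde W|+2^{-l}\ \text{ on }X .
\end{equation}

Apply Lemma~\ref{lem:degree} to $C_X$ with $e_1=\dots=e_{n-1}=4l+1$ and $e_n=4m+1$. We obtain $C'_X$ with at most $(4l+2)^{n-1}(4m+2)$ distinct points. On $\R^n$, both $\widetilde R_p$ and $|\widetilde W|^2$ are polynomials whose monomials have weight at most $\frac{2l}{4l+1}+\frac{2m}{4m+1}<1$. Their sums over $C_X$ and $C_X'$ therefore agree. In particular, by the Cauchy--Schwarz inequality,
\[
\sum_{c\in C'_X}|\widetilde W(c)|\le\Big(|C_X|\sum_{c\in C_X}|\widetilde W(c)|^2\Big)^{1/2}\lesssim|C_X|\,2^{-l}.
\]
By \eqref{eq:trunc}, both $U(p,C_X)$ and $U(p,C'_X)$ are within $O(|C_X|2^{-l})$ of the common sum of $\widetilde R_p$. Let $C'$ be the union of the multisets $C_X'$ and take $l=k+O(1)$.
\end{proof}

\section{A sparse MIP approach to polarization}\label{sec:mip}

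The programs of \cite{RSZ} decide for every point of a net how many lamps it receives. Theorem~\ref{thm:sparse} suggests choosing instead a few sites, through the binary digits of their coordinates, together with a multiplicity for each site.

\subsection{Sparse MIP Hierarchies}

In this subsection $f$ need not be analytic. Let $\omega$ be its modulus of continuity on $[0,\sqrt n]$. We fix a number $s$ of sites, a number $b$ of digits, and a finite $\eps$-net $\Gamma\subset A$ of $A$. We also fix real polynomials $\pi_p(c)=\sum_{|\alpha|\le d}\pi_{p,\alpha}c^\alpha$ and a number $E$ such that
\[
|K(p,c)-\pi_p(c)|\le E\qquad\text{for all }p,c\in Q.
\]
For an exponent $\alpha\ne0$, let $i(\alpha)$ be the first index with a positive entry, and let $\alpha^-$ be obtained by lowering this entry by one. In the following program $1\le j\le s$, $1\le i\le n$, $1\le l\le b$ and $1\le|\alpha|\le d$:
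\begin{equation}\label{eq:mip}
\begin{aligned}
\max\ \ &x\\
&y_j\in\{0,\dots,N\},\quad \textstyle\sum_jy_j=N,\quad z_{j,i,l}\in\{0,1\},\\
&w_{j,0}=y_j,\quad w_{j,\alpha}=\textstyle\sum_l2^{-l}v_{j,\alpha,l},\\
&0\le v_{j,\alpha,l}\le Nz_{j,i(\alpha),l},\\
&0\le w_{j,\alpha^-}-v_{j,\alpha,l}\le N(1-z_{j,i(\alpha),l}),\\
&x\le L_p\qquad\text{for all }p\in\Gamma .
\end{aligned}
\end{equation}
Here $L_p=\sum_j\sum_{0\le|\alpha|\le d}\pi_{p,\alpha}w_{j,\alpha}$, a linear form which is defined for every $p\in Q$. The integer variables encode the configuration $C(y,z)$ which consists of $y_j$ copies of the site $c^{(j)}$ with coordinates $c^{(j)}_i=\sum_l2^{-l}z_{j,i,l}$, for $j=1,\dots,s$.

The lower bound comes from the fact that the program evaluates the potential of this configuration.

\begin{lemma}\label{lem:eval}
Every choice of $(y,z)$ allowed by the first line of constraints in \eqref{eq:mip} extends in exactly one way to variables $v,w$ satisfying the next three lines. For this extension,
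\[
|L_p-U(p,C(y,z))|\le NE\qquad\text{for all }p\in Q.
\]
\end{lemma}

\begin{proof}
If $w_{j,\alpha^-}\in[0,N]$, the inequalities for $v_{j,\alpha,l}$ are equivalent to $v_{j,\alpha,l}=z_{j,i(\alpha),l}\,w_{j,\alpha^-}$. By induction on $|\alpha|$ we get $w_{j,\alpha}=y_j(c^{(j)})^\alpha\in[0,N]$. Thus $L_p=\sum_jy_j\pi_p(c^{(j)})$.
\end{proof}

For the upper bound we need to know that restricting to $s$ sites loses little. Suppose that one of the following cases applies, and define $\beta$ accordingly:
\begin{equation}\label{eq:beta}
\beta=\begin{cases}
0&\text{if }s\ge N,\\
2E&\text{if }s\ge(d+2)^n,\\
2^{-k}&\text{if $f$ is analytic and }s\ge\gamma k^{n-1}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:round}
There is a choice of $(y,z)$ such that
\[
L_p\ge\Pol_N(A)-N\big(E+\omega(\sqrt n\,2^{-b})+\beta\big)\qquad\text{for all }p\in A.
\]
\end{lemma}

\begin{proof}
Let $C\subset Q$ be optimal. There is a configuration $C'\subset Q$ with at most $s$ distinct points and $|U(p,C)-U(p,C')|\le N\beta$ on $Q$. In the first case of \eqref{eq:beta} take $C'=C$. In the second, use Lemma~\ref{lem:degree} with $e_i=d+1$, which preserves the sum of every $\pi_p$. In the third, use Theorem~\ref{thm:sparse}. Rounding each site of $C'$ to $b$ binary digits moves it by at most $\sqrt n\,2^{-b}$ and gives a configuration $C(y,z)$. Now apply Lemma~\ref{lem:eval}.
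\end{proof}

Together, the two lemmas give both bounds from a single program.

\begin{theorem}\label{thm:hierarchy}
Let $\beta$ be as in \eqref{eq:beta}, let $x^*$ be the value of \eqref{eq:mip}, and let $C^*$ be the configuration encoded by an optimal solution. Then
\begin{equation}\label{eq:bounds}
x^*-N\big(E+\omega(\eps)\big)\ \le\ P_A(C^*)\ \le\ \Pol_N(A)\ \le\ x^*+N\big(E+\omega(\sqrt n\,2^{-b})+\beta\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:eval} we have $U(\cdot,C^*)\ge x^*-NE$ on $\Gamma$. Every point of $A$ is within $\eps$ of $\Gamma$, which gives the first inequality. The second holds by definition. The third follows from Lemma~\ref{lem:round}, since $\Gamma\subset A$.
\end{proof}

\subsection{Convergence Rates}\label{sec:rates}

By the Weierstrass approximation theorem, $E$ can be made arbitrarily small. With $s=\min\{N,(d+2)^n\}$, the bounds \eqref{eq:bounds} therefore converge to $\Pol_N(A)$ for every continuous $f$ as $E,\eps\to0$ and $b\to\infty$. For analytic $f$, very few variables suffice.

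\begin{theorem}\label{thm:rate}
Let $f$ be analytic and let $k\ge1$. There are parameters, depending only on $f$, $n$ and $k$, such that for every compact $A\subset Q$ and every $N$ the outer bounds in \eqref{eq:bounds} differ by at most $N2^{-k}$, and program \eqref{eq:mip} has
\[
O(k^n)\text{ binary},\qquad O(k^{n-1})\text{ general integer},\qquad O(k^{2n})\text{ continuous variables}.
\]
It has $O(k^{2n})+|\Gamma|$ constraints, and one can take $|\Gamma|=O(2^{nk})$.
\end{theorem}

\begin{proof}
By (F1) we can achieve $E\le2^{-k-3}$ with $d=O(k)$. Since $\omega(t)\lesssim t$, we can make $\omega(\eps)$ and $\omega(\sqrt n\,2^{-b})$ at most $2^{-k-3}$ with $\eps\asymp2^{-k}$ and $b=k+O(1)$. With $s=\lceil\gamma(k+3)^{n-1}\rceil$ we have $\beta=2^{-k-3}$. The gap is then at most $5N2^{-k-3}$. There are $snb$ variables $z$ and $s$ variables $y$. The number of remaining variables, and of constraints not indexed by $\Gamma$, is $O(sbd^n)$.
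\end{proof}

For a prescribed gap $\delta\le\frac12$ we take $k=\lceil\log_2(N/\delta)\rceil$. Writing the $y_j$ in binary then gives $O(\log^n(N/\delta))$ binary variables in total. By Lemma~\ref{lem:eval}, plain enumeration solves the program in $\exp(O(\log^n(N/\delta)))$ arithmetic operations, which is quasi-polynomial in both $N$ and $1/\delta$.

The constant $\gamma$ came from a compactness argument, but the first two cases of \eqref{eq:beta} are fully explicit. For $f(r)=e^{-ar^2}$ one can take $\pi_p(c)=\sum_{i\le l}(-a\|p-c\|^2)^i/i!$, with $d=2l$ and $E=(an)^{l+1}/(l+1)!$. The second case then gives a gap of $N2^{-k}$ with $O(k^{n+1}/\log^nk)$ integer variables.

Let us compare this with \cite[Thm.~3.5]{RSZ}, for a Gaussian and a fixed set $A$ whose convex hull has interior points. The lower program there uses coefficients at most $K(p,c)$. The upper program uses $K(p,c)+g_{c,p}(\eps_\Lambda)$, where $\eps_\Lambda$ is the width of the net $\Lambda$ and $g_{c,p}(\eps_\Lambda)\ge|K(p,c)-K(p,c')|$ for all $c'\in\conv(A)$ within $\eps_\Lambda$ of $c$. For small $\eps_\Lambda$, some such $c'$ changes the distance to $p$ by at least $\eps_\Lambda/3$: move towards $p$ if $\|c-p\|\ge\eps_\Lambda/3$, and otherwise move by $\eps_\Lambda$ in any feasible direction. Thus $g_{c,p}(\eps_\Lambda)\gtrsim\eps_\Lambda^2$, and the two values differ by $\Omega(N\eps_\Lambda^2)$. A gap of $N2^{-k}$ therefore needs $|\Lambda|=\Omega(2^{nk/2})$ integer variables, with a constant depending on $A$.

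The only large part of \eqref{eq:mip} is the sample $\Gamma$, through which the program sees an arbitrary compact set. For sets such as balls and polytopes it can be avoided, at least in theory.

\begin{proposition}\label{prop:semialg}
Let $f$ be analytic and let $A\subset Q$ be a fixed compact semialgebraic set defined over $\mathbb{Q}$. For all $N$ and $k$ there is an MIP with $O(k^n+k^{n-1}\log N)$ binary variables, no other integer variables, and total encoding length polynomial in $k+\log N$, with the following property. Its value, and the polarization of the configuration encoded by an optimal solution, are both within $N2^{-k}$ of $\Pol_N(A)$.
\end{proposition}

\begin{proof}
By (F1) there is a polynomial $\pi(p,c)$ of degree $O(k)$ within $2^{-k-4}$ of $K$ on $Q\times Q$. A bounded polynomial of this degree on a cube has coefficients of size $2^{O(k)}$, so we may take them to be dyadic with $O(k)$ digits. Choose $s$ and $b$ as in Theorem~\ref{thm:rate} and write the $y_j$ in binary.

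In a fixed number of variables, existential sentences over the reals are decidable in time polynomial in the number, the degrees and the coefficient lengths of the polynomials \cite{Ren}. Bisection therefore computes $\min_{p\in A}\sum_jy_j\pi(p,c^{(j)})$ up to $2^{-k-4}$ from the digits of $(y,z)$, in time polynomial in $k+\log N$. Hence a Boolean circuit of polynomial size outputs the digits of this number, say in two's complement.

As usual (cf.\ \cite{Val}), we represent each gate by a continuous variable $g$. A negation is described by $g=1-g_1$, and a conjunction by $g\ge0$, $g\le g_1$, $g\le g_2$ and $g\ge g_1+g_2-1$. Binary inputs force the correct value at every gate. We maximize the output, which is linear in its digits, subject to $\sum_jy_j=N$. The output is within $N2^{-k-3}$ of $P_A(C(y,z))$. By the proof of Lemma~\ref{lem:round}, the maximum of the latter is within $N2^{-k-2}$ of $\Pol_N(A)$. Both claims follow.
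\end{proof}

\section{Optimality results}\label{sec:lower}

We now ask whether fewer integer variables could do. For a single set $A$ the question is void, since an optimal configuration could be written into the program. We therefore consider programs in which $A$ enters only through the choice of the constraints $x\le L_p$.

\begin{definition}\label{def:model}
An \emph{$\eta$-model with $q$ integer variables}, for given $f$ and $N$, consists of a convex set $\cF\subset\R^q\times\R^{q'}$ and affine functions $L_p$, $p\in Q$, such that $\FZ=\cF\cap(\mathbb{Z}^q\times\R^{q'})$ has the following properties.
\begin{enumerate}
\item For every $v\in\FZ$ there is an $N$-point configuration $C$ in $Q$ with $|L_p(v)-U(p,C)|\le\eta N$ for all $p\in Q$.
\item For every nonempty compact $A\subset Q$ there is $v\in\FZ$ with $L_p(v)\ge\Pol_N(A)-\eta N$ for all $p\in A$.
\end{enumerate}
\end{definition}

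There is no limit on the number of continuous variables or of constraints, and the integer variables may be unbounded. When $\Lambda$ is a net of $Q$, the programs of \cite{RSZ} are built on the model $L_p=\sum_{c\in\Lambda}y_cK(p,c)$. By Lemmas~\ref{lem:eval} and~\ref{lem:round}, the programs of Theorem~\ref{thm:rate} give a $2^{-k}$-model with $O(k^n)$ integer variables for every $N$.

For the rest of this section, $n\ge2$ and $Q=[-2,2]^n$. We treat two cases together:
\begin{align*}
&\text{(R)}\quad f(r)=(1+2r^2)^{1-n}, &&\ell(t)=t;\\
&\text{(G)}\quad f(r)=e^{-ar^2}\ \text{ with }a>n/2, &&\ell(t)=t\log(et).
\end{align*}
For fixed $M\ge1$ and large $t$ we have $M\ell(t)\le\ell(Mt)\le2M\ell(t)$. We first construct many sets whose almost optimal configurations are different. We then show that no model can contain certain averages of two of them.

\subsection{Perturbed Spheres}

Let $B$ be the closed unit ball, $S$ the unit sphere and $\sigma$ the uniform probability measure on $S$. We write $\nabla_S$ and $\Delta_S$ for the spherical gradient and Laplacian, and $u_C=U(\cdot,C)/N$. Let $\cH_t$ be the space of polynomials of degree at most $t$ restricted to $S$. We use the standard facts (see \cite{DX}) that $\dim\cH_t\asymp t^{n-1}$ and
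\begin{equation}\label{eq:nik}
\|h\|_S\le\dim\cH_t\cdot\|h\|_{L^1(\sigma)},\qquad\|\nabla_Sh\|_S\le t\|h\|_S\qquad(h\in\cH_t).
\end{equation}

\begin{lemma}\label{lem:kernel}
There are $r_0\in(0,1)$, $T>0$ and $\vartheta>0$ such that the following holds.
\begin{enumerate}
\item We have $u_\sigma=T$ on $r_0S$, and $T-u_\sigma(c)\gtrsim(\|c\|-r_0)^2$ for $c\in Q$.
\item The operator $\cK h(p)=\int_SK(p,r_0x)h(x)\,d\sigma(x)$, $p\in S$, acts on the spherical harmonics of each degree as a positive scalar. Moreover, $\|\cK^{-1}h\|_S\le e^{O(\ell(t))}\|h\|_S$ for $h\in\cH_t$, $t\ge1$.
\item Uniformly in $p\in Q$, the function $K(p,\cdot)$ and its first partial derivatives are approximated on $B$ by polynomials of degree at most $d$ with error $O(e^{-\vartheta\ell(d)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $r=\|c\|$. In case (R), the binomial series and the moments $\int x_1^{2j}\,d\sigma=(\frac12)_j/(\frac n2)_j$ give $\int(1-wx_1)^{1-n}\,d\sigma=(1-w^2)^{(1-n)/2}$ for $|w|<1$. Hence
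\[
u_\sigma(c)=\big((3+2r^2)^2-16r^2\big)^{(1-n)/2}=\big((2r^2-1)^2+8\big)^{(1-n)/2},
\]
and $r_0^2=\frac12$. In case (G), the product formula for the Bessel function $J_{n/2-1}$ gives
\[
u_\sigma(c)=e^{-a(1+r^2)}\prod_{i\ge1}\big(1+4a^2r^2/j_i^2\big),
\]
where the $j_i$ are its positive zeros and $\sum_ij_i^{-2}=\frac1{2n}$. As a function of $r^2$, the logarithm has negative second derivative, and its slope at $0$ is $2a^2/n-a>0$. Its slope at $1$ is negative, because moving $c\in S$ outwards increases its distance to all points of $S$. So there is a unique maximum, which lies in $(0,1)$ and is nondegenerate.

2. For $p,x\in S$ we have $K(p,r_0x)=\sum_lb_l\langle p,x\rangle^l$, where $b_l\ge4^{1-n}r_0^l$ in case (R) and $b_l=e^{-a(1+r_0^2)}(2ar_0)^l/l!$ in case (G). By the Funk--Hecke formula, $\cK$ acts in degree $j$ as a scalar $\lambda_j$. Put $w=x_1+ix_2$ and test with the harmonic $w^j$ at $p=(1,0,\dots,0)$. This gives $\lambda_j=\sum_lb_l2^{-l}\int(w+\bar w)^lw^j\,d\sigma$. By rotation invariance only powers of $|w|$ contribute, so all terms are nonnegative. The term $l=j$ and Jensen's inequality give
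\[
\lambda_j\ge b_j2^{-j}\int|w|^{2j}\,d\sigma\ge b_jn^{-j}.
\]
Thus $\lambda_j\ge e^{-O(\ell(t))}$ for $j\le t$. This bounds $\cK^{-1}$ on $\cH_t$ in the $L^2$ norm, and \eqref{eq:nik} gives the claim.

3. In case (R) this is (F1). In case (G) the functions are entire and bounded by $e^{O(d)}$ on the complex ball of radius $2\sqrt d$. Their Taylor polynomials therefore have error $e^{O(d)}d^{-d/2}$ on $B$.
\end{proof}

Let $\sigma_0$ be the uniform probability measure on $r_0S$ and put $u_0=u_{\sigma_0}$. By symmetry, $u_0=T$ on $S$. Since $r_0<1$, the radial derivative of $u_0$ on $S$ is a negative constant, which we denote by $-\kappa$. Every configuration $C$ in $Q$ satisfies
\begin{equation}\label{eq:mean}
\int_Su_C\,d\sigma=\frac1N\sum_{c\in C}u_\sigma(c)\le T .
\end{equation}
So no configuration lights $S$ better than $\sigma_0$, and those that come close must resemble $\sigma_0$.

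\begin{lemma}\label{lem:stable}
There is $\theta\in(0,\frac12]$ such that every configuration $C$ in $Q$ with $u_C\ge T-\rho$ on $S$, where $0<\rho\le1$, satisfies
\[
\frac1N\sum_{c\in C}(\|c\|-r_0)^2\lesssim\rho\qquad\text{and}\qquad\|u_C-u_0\|_Q+\|\nabla u_C-\nabla u_0\|_Q\lesssim\rho^\theta .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:mean} and Lemma~\ref{lem:kernel}(1). From \eqref{eq:mean} we also get $\|u_C-T\|_{L^1(\sigma)}\le2\rho$. Move each point of $C$ to a nearest point $r_0x$ of $r_0S$, and let $\mu$ be the normalized counting measure of the points $x\in S$. By the first claim, this changes $u_C$ and $\nabla u_C$ by $O(\sqrt\rho)$ on $Q$. Hence $g(p)=\int K(p,r_0x)\,d(\mu-\sigma)(x)$ satisfies $\|g\|_{L^1(\sigma)}\lesssim\sqrt\rho$. The kernel of $\cK$ is symmetric, so for $h\in\cH_d$ and some constant $M_0>0$,
\[
\Big|\int h\,d(\mu-\sigma)\Big|=\Big|\int g\cdot\cK^{-1}h\,d\sigma\Big|\lesssim\sqrt\rho\,e^{M_0\ell(d)}\|h\|_S .
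\]
We apply this to the polynomials of Lemma~\ref{lem:kernel}(3), noting that $\nabla_pK=-\nabla_cK$, and get
\[
\|g\|_Q+\|\nabla g\|_Q\lesssim\sqrt\rho\,e^{M_0\ell(d)}+e^{-\vartheta\ell(d)}.
\]
We may assume that $\rho$ is small. Take the largest $d$ with $e^{M_0\ell(d)}\le\rho^{-1/4}$. Then $\ell(d)\gtrsim\log(1/\rho)$, and both terms are bounded by a positive power of $\rho$.
\end{proof}

For a small continuous function $h$ on $S$ we consider the perturbed sphere
\[
A_h=\{(1+h(p))\,p:p\in S\}.
\]
The next lemma shows that $h$ can be read off from any almost optimal configuration for $A_h$. We use \cite[Thm.~1]{BRV}: there is a constant $C_n$ such that for all $D\ge1$ and $N\ge C_nD^{n-1}$ there is a \emph{$D$-design} of $N$ points on $S$, that is, a set over which the average of every polynomial of degree at most $D$ equals its $\sigma$-integral.

\begin{lemma}\label{lem:spheres}
For every sufficiently large $M$ there is an integer $M'$ such that the following holds for all large integers $t$, with
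\[
\rho=e^{-M\ell(t)},\qquad N=M't^{n-1}.
\]
Let $h\in\cH_t$ satisfy $\int h\,d\sigma=0$ and $\|h\|_S\le\rho$. Let $C$ be an $N$-point configuration in $Q$ with $P_{A_h}(C)\ge\Pol_N(A_h)-N\rho^2$. Then $u_C\ge T-O(\rho)$ on $S$, and
\[
\|u_C-T-\kappa h\|_{L^1(\sigma)}\lesssim\rho^{1+\theta}.
\]
\end{lemma}

\begin{proof}
If a configuration $Z$ in $Q$ satisfies $u_Z\ge T-O(\rho)$ on $S$, then by Lemma~\ref{lem:stable} the radial derivative of $u_Z$ is $-\kappa+O(\rho^\theta)$ within distance $\rho$ of $S$. Hence
\begin{equation}\label{eq:shift}
u_Z\big((1+h(p))p\big)=u_Z(p)-\kappa h(p)+O(\rho^{1+\theta})\qquad(p\in S).
\end{equation}

We first construct a good configuration for $A_h$. The function $\cK^{-1}h$ has mean zero, so there is $\varphi\in\cH_t$ of mean zero with $-\Delta_S\varphi=\kappa\,\cK^{-1}h$. By Lemma~\ref{lem:kernel}(2) and \eqref{eq:nik},
\[
\|\nabla_S\varphi\|_S\le e^{O(\ell(t))}\rho\le\rho^{3/4}
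\]
if $M$ is large. Let $d=\lceil2M/\vartheta\rceil t$, so that the error in Lemma~\ref{lem:kernel}(3) is $O(\rho^2)$. For suitable $M'$ there is a $(d+t+1)$-design $x_1,\dots,x_N$. Let $Z$ consist of the points $r_0(x_i+\nabla_S\varphi(x_i))$.

Fix $p\in S$ and put $\Phi(x)=K(p,r_0x)$. The components of $\nabla_S\varphi$ belong to $\cH_{t+1}$, so $\Phi+\langle\nabla\Phi,\nabla_S\varphi\rangle$ is within $O(\rho^2)$ of an element of $\cH_{d+t+1}$ on $S$. Taylor's formula, the design property and integration by parts give, in turn,
\begin{align*}
u_Z(p)&=\frac1N\sum_{i=1}^N\big(\Phi+\langle\nabla\Phi,\nabla_S\varphi\rangle\big)(x_i)+O(\rho^{3/2})\\
&=\int_S\big(\Phi+\langle\nabla_S\Phi,\nabla_S\varphi\rangle\big)\,d\sigma+O(\rho^{3/2})
=T+\kappa h(p)+O(\rho^{3/2}).
\end{align*}
So \eqref{eq:shift} applies to $Z$. As $\theta\le\frac12$, it yields $\Pol_N(A_h)/N\ge T-O(\rho^{1+\theta})$.

It follows that $u_C\ge T-O(\rho^{1+\theta})$ on $A_h$. Since $\|\nabla u_C\|_Q\lesssim1$, we get $u_C\ge T-O(\rho)$ on $S$. Now \eqref{eq:shift} applies to $C$ and shows that $u_C-T-\kappa h\ge-O(\rho^{1+\theta})$ on $S$. By \eqref{eq:mean} this function has nonpositive integral, and the $L^1$ bound follows.
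\end{proof}

\subsection{Counting Integer Variables}

We need to recover the points of a configuration from its potential. The first step is to recover a blurred picture of them.

\begin{lemma}\label{lem:blur}
There is $\theta'>0$ such that for every integer $D\ge1$ there is an even function $G_D\ge0$ on $\R^n$ with $\int G_D=1$ and the following properties.
\begin{enumerate}
\item $G_D(x)\lesssim D^n(1+D\|x\|)^{-n-2}$ for all $x$, and $G_D(x)\gtrsim D^n$ for $\|x\|\le\frac1{2D}$.
\item $\|G_D*\mu\|_B\le e^{O(\ell(D))}\|u_\mu\|_Q^{\theta'}$ for every signed measure $\mu$ on $B$ of total variation at most $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to normalization, let $G_D(x)$ be
\[
\prod_{i=1}^n\Big(\frac{\sin Dx_i}{x_i}\Big)^{2n}\ \text{ in case (R)},\qquad
\mathbf 1_Q(x)\,e^{-a\|x\|^2}\prod_{i=1}^n\Big(\frac{\sin((2D+1)\arcsin(x_i/2))}{x_i}\Big)^{2n}\ \text{ in case (G)}.
\]
Each fraction has modulus $O(D/(1+D|x_i|))$, and is $\gtrsim D$ for $|x_i|\le\frac1{2D}$. The integral of the displayed function is therefore of order $D^{2n^2-n}$. Since $\prod_i(1+D|x_i|)\ge1+D\|x\|$ and $2n\ge n+2$, the first claim follows. For the second, put $\eps=\|u_\mu\|_Q$.

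In case (G), the numerators are Chebyshev polynomials in $x_i/2$, up to sign. So on $Q\supset B-B$ the function $G_D$ is $e^{-a\|x\|^2}$ times a polynomial of degree $O(D)$ with coefficients of size $e^{O(D)}$. For $x\in B$ we have
\[
\int(x-c)^\alpha e^{-a\|x-c\|^2}\,d\mu(c)=(-2a)^{-|\alpha|}\,\partial_w^\alpha\Big[e^{a\sum_iw_i^2}\,u_\mu(x+w)\Big]_{w=0}.
\]
The function $u_\mu$ is entire, and on bounded sets it is bounded uniformly in $\mu$. By (F2), the bracket is $O(\eps^{\theta'})$ on the unit polydisc. Cauchy's estimates bound the right-hand side by $e^{O(\ell(D))}\eps^{\theta'}$ for $|\alpha|=O(D)$, which proves the claim.

In case (R), consider
\[
g(w)=\|w\|^{2-2n}u_\mu\big(w/\|w\|^2\big)=\int\big(2-4\langle w,c\rangle+(1+2\|c\|^2)\|w\|^2\big)^{1-n}\,d\mu(c).
\]
The quadratic in the integrand is at least $2(1-\|c\|\|w\|)^2+\|w\|^2>0$. So $g$ extends to a holomorphic function on a complex neighbourhood of $Q$, with neighbourhood and bound independent of $\mu$. Since $|g|\le\eps$ on $Q\setminus B$, (F2) gives $\|g\|_B\lesssim\eps^{\theta'}$. Thus $|u_\mu(p)|\lesssim\eps^{\theta'}(1+\|p\|)^{2-2n}$ on $\R^n$, and $\|u_\mu\|_{L^2}\lesssim\eps^{\theta'}$ because $4n-4>n$.

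Next, $f(\|x\|)$ is a positive multiple of $\int_0^\infty\tau^{n-2}e^{-\tau-2\tau\|x\|^2}\,d\tau$. Its Fourier transform is therefore a positive multiple of
\[
\int_0^\infty\tau^{n/2-2}e^{-\tau-\|\xi\|^2/(8\tau)}\,d\tau\ \ge\ e^{-O(1+\|\xi\|)},
\]
where the bound comes from the range $1+\|\xi\|\le\tau\le2+\|\xi\|$. The transform $\widehat G_D$ is bounded by $1$ and vanishes for $\|\xi\|_\infty>2nD$. By Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|G_D*\mu\|_B\lesssim\int_{\|\xi\|_\infty\le2nD}|\widehat\mu(\xi)|\,d\xi\le e^{O(D)}\|u_\mu\|_{L^2}\le e^{O(D)}\eps^{\theta'}.\qedhere
\]
\end{proof}

If a measure has boundedly many atoms in each small ball, then the blurred picture controls it at all finer scales. This is an instance of super-resolution under a sparsity constraint (cf.\ \cite{Don,KN}); we prove the form that we need.

\begin{lemma}\label{lem:resolve}
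For every $m\ge1$ there is an integer $R\ge1$ such that the following holds for all integers $t\ge1$. Let $\mu$ be a finitely supported signed measure with at most $m$ atoms in each closed ball of radius $2/t$. Then every smooth $\psi$ supported in a closed ball of radius $1$ satisfies
\[
\Big|\int\psi(tc)\,d\mu(c)\Big|\lesssim\|\psi\|_{C^m}\sup\big\{|G_{Rt}*\mu(x)|:\dist(x,\supp\mu)\le3/t\big\},
\]
with an implied constant that may depend on $m$.
\end{lemma}

\begin{proof}
In this proof, implied constants may depend on $m$ but not on $R$. Let $\mu'$ be the image of $\mu$ under $c\mapsto tc$, and put $G(x)=t^{-n}G_{Rt}(x/t)$. Then $\int G=1$ and $G(x)\lesssim R^n(1+R\|x\|)^{-n-2}$. If $Y$ denotes the supremum in the statement, then $|G*\mu'|\le Y$ within distance $3$ of $\supp\mu'$. Let $X<\infty$ be the supremum of $|\int\psi\,d\mu'|$ over all $\psi$ as in the statement with $\|\psi\|_{C^m}\le1$. We have to show that $X\lesssim Y$.

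Take such a $\psi$, supported in $z+B$. We may assume that $z+B$ contains an atom of $\mu'$. Let $z_0,\dots,z_l$, with $l<m$, be the atoms in $z+2B$. The Kergin polynomial
\[
\pi(x)=\sum_{j=0}^l\int_{\Sigma_j}D^j\psi(\tau_0z_0+\dots+\tau_jz_j)[x-z_0,\dots,x-z_{j-1}]\,d\tau_1\cdots d\tau_j,
\]
where $\Sigma_j$ is the simplex $\tau_i\ge0$, $\tau_0+\dots+\tau_j=1$, agrees with $\psi$ at $z_0,\dots,z_l$ \cite{Ker,Mic}. Let $\psi_1$ be the product of $\pi$ with a translate of a fixed smooth cutoff, equal to $1$ on $z+B$ and supported in $z+2B$. Then $\psi_1=\psi$ at every atom of $\mu'$. Moreover $\|\psi_1\|_{C^{m+1}}\lesssim1$, so we have gained a derivative.

Put $\psi_2=\psi_1-G*\psi_1$. For $|\alpha|\le m$,
\[
|\partial^\alpha\psi_2(x)|\lesssim R^{-1}(1+\|x-z\|)^{-n-2}.
\]
For $\|x-z\|\le4$ this follows from $\int\|y\|G(y)\,dy\lesssim1/R$, and for $\|x-z\|>4$ from the decay of $G$. We split $\psi_2$ by a smooth partition of unity made of lattice translates of one function supported in $B$. This gives $|\int\psi_2\,d\mu'|\lesssim X/R$. Since $G$ is even,
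\[
\Big|\int G*\psi_1\,d\mu'\Big|=\Big|\int\psi_1\cdot(G*\mu')\,dx\Big|\lesssim Y .
\]
Altogether $X\lesssim X/R+Y$, and the claim follows for large $R$.
\end{proof}

We are ready for the main result of this section. The midpoint lemma of \cite{LVZ} compares integer points modulo $2$. We use a larger modulus, because configurations may have multiple points.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $Q=[-2,2]^n$. For every sufficiently large $k$ there is $N=O(k^{n-1})$ such that every $2^{-k}$-model for $f$ and $N$ has
\begin{enumerate}
\item $\Omega(k^n)$ integer variables if $f(r)=(1+2r^2)^{1-n}$;
\item $\Omega(k^n/\log^{n-1}k)$ integer variables if $f(r)=e^{-ar^2}$ with $a>n/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$, $M'$, $\rho$ and $N$ be as in Lemma~\ref{lem:spheres}, with $t$ large. We write $\delta_C$ for the counting measure of a multiset $C$, and call an $N$-point configuration $C$ in $Q$ \emph{bright} if $u_C\ge T-\sqrt\rho$ on $S$.

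\emph{Step 1: bright configurations are spread out.} Let $C$ be bright. By Lemma~\ref{lem:stable}, each $c\in C$ satisfies $(\|c\|-r_0)^2\lesssim N\sqrt\rho$, which tends to $0$ as $t\to\infty$. So the $3/t$-neighbourhood of $C$ lies in $B$. By Lemmas~\ref{lem:stable} and~\ref{lem:blur},
\[
\|G_t*(\delta_C/N-\sigma_0)\|_B\le e^{O(\ell(t))}\rho^{\theta\theta'/2}\le1,
\]
provided that $M$ is large. We now fix $M$ and $M'$, and let implied constants depend on them. A ball of radius $r$ has $\sigma_0$-measure $O(r^{n-1})$, so the decay of $G_t$ gives $G_t*\sigma_0\lesssim t$. Hence $G_t*\delta_C\lesssim Nt\lesssim t^n$ on $B$. By the lower bound on $G_t$, only $O(1)$ points of $C$ lie within $\frac1{2t}$ of any given point of $C$. Consequently there is a constant $m_0$ such that every closed ball of radius $2/t$ contains at most $m_0$ points of $C$, counted with multiplicity.

\emph{Step 2: many different solutions.} Let $\eta=\rho^{M''}$, where the constant $M''\ge3$ is chosen in Step~3, and consider an $\eta$-model with $q$ integer variables. The elements of $\cH_t$ with mean zero form a space of dimension $J\asymp t^{n-1}$. By comparing volumes, its ball $\|h\|_S\le\rho$ contains a set $H$ of at least $\rho^{-\theta J/2}$ functions with mutual distances at least $\rho^{1+\theta/2}$.

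For $h\in H$, choose $v_h\in\FZ$ by the second property in Definition~\ref{def:model} applied to $A_h$, and a configuration $C_h$ by the first property applied to $v_h$. Then $P_{A_h}(C_h)\ge\Pol_N(A_h)-2\eta N$, so Lemma~\ref{lem:spheres} applies. It gives $u_{C_h}\ge T-O(\rho)$ on $S$. Together with \eqref{eq:nik}, it also gives, for distinct $h,h'\in H$,
\begin{equation}\label{eq:apart}
\|u_{C_h}-u_{C_{h'}}\|_{L^1(\sigma)}\ge\frac{\kappa\rho^{1+\theta/2}}{J+1}-O(\rho^{1+\theta})\ge\rho^{3/2}.
\end{equation}

\emph{Step 3: different solutions have different residues.} Suppose that $h\ne h'$ and that the integer coordinates of $v_h$ and $v_{h'}$ are congruent modulo $m_0+1$. Then $(v_h+m_0v_{h'})/(m_0+1)$ belongs to $\FZ$. Let $C$ be a configuration associated with this point by Definition~\ref{def:model}, and put
\[
\mu=(m_0+1)\delta_C-\delta_{C_h}-m_0\delta_{C_{h'}}.
\]
Since the $L_p$ are affine, the potential of $\mu/((m_0+1)N)$ is at most $2\eta$ in absolute value on $Q$. In particular $u_C\ge T-O(\rho)$ on $S$, so $C$, $C_h$ and $C_{h'}$ are all bright. By Step~1 we may apply Lemma~\ref{lem:resolve} with $m=3m_0$, and then Lemma~\ref{lem:blur} to $\mu/((m_0+1)N)$ with $D=Rt$. For every smooth $\psi$ supported in a ball of radius $1$ we obtain
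\begin{equation}\label{eq:test}
\Big|\int\psi(tc)\,d\mu(c)\Big|\le e^{O(\ell(t))}\eta^{\theta'}\|\psi\|_{C^m},
\end{equation}
where the implied constant does not depend on $M''$.

Join two points of the set $C\cup C_h\cup C_{h'}$ if their distance is less than $\rho^2/t$, and let $Z$ be a connected component. It has at most $m$ points, since any $m+1$ connected points would lie in a ball of radius $m\rho^2/t<2/t$. So its diameter is at most $m\rho^2/t$. Mollify the indicator function of the $\rho^2/2$-neighbourhood of $tZ$ at scale $\rho^2/4$. The resulting function $\psi$ is supported in a ball of radius $1$ and has $\|\psi\|_{C^m}\lesssim\rho^{-2m}$. Moreover, $\psi(tc)$ is $1$ on $Z$ and $0$ on the other components. By \eqref{eq:test},
\[
|\mu(Z)|\le e^{O(\ell(t))}\rho^{M''\theta'-2m}<1
\]
if $M''$ is large enough. As $\mu(Z)$ is an integer, it vanishes. Hence $\delta_{C_h}(Z)\equiv\delta_{C_{h'}}(Z)$ modulo $m_0+1$. Both numbers lie in $\{0,\dots,m_0\}$, so they are equal. This holds for every component, so $C_{h'}$ arises from $C_h$ by moving each point by at most $m\rho^2/t$. Thus $\|u_{C_h}-u_{C_{h'}}\|_S\lesssim\rho^2$, which contradicts \eqref{eq:apart}.

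\emph{Step 4: counting.} We have shown that $(m_0+1)^q\ge|H|\ge\rho^{-\theta J/2}$, so $q\gtrsim t^{n-1}\ell(t)$. Given $k$, take the largest $t$ with $\eta=e^{-MM''\ell(t)}\ge2^{-k}$. Every $2^{-k}$-model is then an $\eta$-model, and $\ell(t)\asymp k$. This means $t\asymp k$ in case (R) and $t\asymp k/\log k$ in case (G), and the theorem follows.
\end{proof}

The theorem also shows that Theorem~\ref{thm:sparse} is sharp. If its conclusion holds with $s$ distinct points, then the proofs of Lemmas~\ref{lem:eval} and~\ref{lem:round} give a $2^{1-k}$-model with $O(sk)$ integer variables. Hence $s=\Omega(k^{n-1})$ in case (R) and $s=\Omega((k/\log k)^{n-1})$ in case (G).

\section{Outlook}

For analytic potentials and $n\ge2$, Theorems~\ref{thm:rate} and~\ref{thm:lower} determine the worst-case number of integer variables to be $\Theta(k^n)$. For Gaussians, a factor $\log^{n-1}k$ remains between the two bounds. The Gaussian is entire, but the polynomial $W$ of Lemma~\ref{lem:division} is only controlled on a small polydisc, and it is not clear which bound is closer to the truth.

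Our results concern the size of the programs, and we have not tested them numerically. In practice, the explicit cases of \eqref{eq:beta} are the natural starting point, probably with a better conditioned basis than the monomials. A good estimate of $\gamma$ in terms of the width of the Gaussian would show for which $N$ and $k$ the third case takes over.

Finally, Theorem~\ref{thm:lower} limits formulations and not algorithms. It remains open whether, for a fixed Gaussian and planar sets in a fixed square, $\Pol_N(A)$ can be approximated within $\delta$ in time polynomial in $N/\delta$.

\end{document}
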